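# NeuE-S Revisited: A Short Self-Contained Regret Proof for Wide Utility Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The NeuE-S algorithm of Bai, Chen and Xu selects ensembles of deep neural networks (DNNs) by running a neural bandit on successively finer covers of the decision space. Their main theorem bounds its regret by $O(T^{(D'+1)/(D'+2)})$, where $D'$ exceeds the covering dimension. The guarantee for the underlying bandit is taken from NeuralUCB, whose analysis depends on several long results about overparameterized networks. This article gives a short proof of the whole chain from textbook probability. We obtain the same rate, without logarithmic loss, in expectation and with high probability. We assume Lipschitz utilities and work in the NeuralUCB setting: contexts are fixed in advance, the predictor is a suitably tuned ReLU network of fixed depth and polynomial width, and a kernel norm and a log-determinant obey known growth bounds. The original statement leaves the last condition implicit, but some such condition is necessary. Ours holds whenever the NeuralUCB bound is of the claimed order, and it allows singular kernel matrices.

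**INDEX TERMS** DNN ensemble formation, contextual bandit, neural tangent kernel, regret analysis

## I. INTRODUCTION

An edge server can improve its predictions by combining several DNNs. The best combination depends on the incoming tasks and has to be learned during service. Bai, Chen and Xu [1] treat this as a contextual bandit problem. Their algorithm NeuE trains a utility predicting network (UPN) and chooses ensembles optimistically. Because there are exponentially many ensembles, their second algorithm, NeuE-S, examines only representative ones. Theorem 1 of [1] states that its regret is $O(T^{(D'+1)/(D'+2)})$.

Our aim is a simple and complete proof of that theorem. Once the regret of NeuE is known, the theorem takes a few lines. The difficulty lies in the regret of NeuE itself, which is Lemma 1 of [1] and is referred there to the NeuralUCB analysis [2]. Three issues make that route long.

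1) The tangent kernel of the UPN must be close to its limit, and its gradients must be stable under training. For this, [2] relies on the deep-network theory of [3], [4], [5].

2) The trained UPN must have valid confidence intervals. The proof in [2] compares training with a second, linearized trajectory, and that trajectory with a ridge estimator. It also compares two design matrices.

3) NeuE is not exactly NeuralUCB. Its training loss has no ridge penalty. Moreover, a repeated task context makes the kernel matrix singular, which [2] excludes.

We deal with these issues as follows.

1) One forward induction gives kernel convergence, and one backward induction gives gradient stability. The forward induction shows that *every* neuron in a layer has nearly the same tangent kernel. The dependence between a neuron's gradient and its on/off state then does not matter.

2) We write the actual training iteration as a perturbed linear recursion in the matrix that the algorithm already stores. Two elementary matrix inequalities give the confidence interval. No second trajectory, ridge estimator or second design matrix is needed.

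3) The argument covers singular kernel matrices, the unpenalized loss of [1] with early stopping, and the penalized loss of [2].

The theorem in [1] specifies neither the network nor its tuning, and its $O(\cdot)$ suppresses the kernel quantities of [2]. We use the network of [2], state the tuning in (5), and state the kernel condition as Assumption 1. Our width requirement is polynomial for each fixed depth. Unlike [2], we do not claim that it is polynomial in the depth.

Section II credits earlier work, and Section III fixes the model. Sections IV and V state the bounds for NeuE and NeuE-S, and Section VI concludes. The three appendices contain the proofs.

## II. RELATED WORK

### A. LIPSCHITZ AND NEURAL CONTEXTUAL BANDITS

Running a bandit on finer covers in doubling phases is a standard method, used by Kleinberg, Slivkins and Upfal [6] and by Lu, Pál and Pál [7]. Appendix C is this standard argument. The proof of Theorem 1 of [1] is in an online supplement that we have not seen. Our simplification concerns the bandit guarantee underneath it.

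The closest work is that of Zhou, Li and Gu [2], which is the simplest earlier route to that guarantee known to us. We keep its plan of linearizing the network and applying optimism. The mixture martingale and the determinant potential in Appendix B come from Abbasi-Yadkori, Pál and Szepesvári [8], and we include their short proofs. Kassraie and Krause [9] and Deb *et al.* [10] point out that the NeuralUCB bound need not be sublinear for unrestricted contexts. The former obtain sublinear regret for a different algorithm.

### B. WIDE NETWORKS AND EARLY STOPPING

The forward kernel recursion is due to Jacot, Gabriel and Hongler [11], who let the widths tend to infinity one at a time. Finite-width analyses include [3], [12], [13], [14]. In particular, [13] and [14] already replace Gaussian quadratic forms by traces. We apply this device to the whole kernel recursion, one neuron at a time. Counting the neurons that change state, and using the randomness of the output layer to bound their effect, follows Allen-Zhu, Li and Song [4]. Our version is short partly because the depth is fixed. Viewing early stopping as a spectral regularizer is classical; see [15].

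## III. ENSEMBLE SELECTION MODEL

### A. UTILITY AND REGRET

Let $\mathcal Y$ be a finite set of ensembles. An ensemble is *feasible* if it meets the known resource and deadline constraints, and at least one is feasible. The task contexts $\omega_1,\omega_2,\dots$ are fixed in advance. In slot $t$ the learner sees $\omega_t$, chooses $Y_t$, and receives
$$u_t=\mu(\omega_t,Y_t)+\xi_t .$$
For some $\nu\ge1$ we have $0\le\mu\le\nu$, and the noise satisfies
$$\mathbb E[e^{s\xi_t}\mid\text{past},Y_t]\le e^{\nu^2s^2/2}\qquad(s\in\mathbb R).$$
The past includes the learner's random initialization. Every utility with values in $[0,\nu]$ qualifies, including the number of correct predictions in a batch used in [1]. As in [2], regret is measured in mean utility:
$$R(T)=\sum_{t\le T}\big[\mu(\omega_t,Y_t^*)-\mu(\omega_t,Y_t)\big],$$
where $Y_t^*$ is the best feasible ensemble for $\omega_t$.

### B. UTILITY PREDICTING NETWORK

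We use the network of [2], with all weights multiplied by $\sqrt h$, where the even integer $h$ is the width. Each pair $(\omega,Y)$ is encoded as an *input*, a unit vector $x\in\mathbb R^d$ with two equal halves. For depth $L\ge2$ and $\sigma(s)=\max(s,0)$, put
$$a_0=x,\qquad z_l=W_la_{l-1},\qquad a_l=\sigma(z_l)/\sqrt h. \tag{1}$$
The output is the scalar $z_L$. Initially $W_l=\operatorname{diag}(U_l,U_l)$ for $l<L$, and $W_L=(w^\top,-w^\top)$. The entries of the $U_l$ are $\mathcal N(0,4)$, those of $w$ are $\mathcal N(0,2)$, and all are independent.

Let $v$ be the displacement of all the weights from their initial values. Write $f(x;v)$ for the output and $g(x;v)$ for its gradient in $v$, computed with $\sigma'(0)=0$. Initially each $a_l$ has two equal halves, so $f(x;0)=0$.

Norms are Euclidean or operator norms, and $\|g\|_M^2=g^\top Mg$. The letters $C,c$ denote positive constants that depend only on $L$ and $d$ and may change between occurrences.

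### C. TANGENT KERNEL

For standard normal variables $X,X'$ with correlation $s$, the arc-cosine formulas [16] read
$$\psi_0(s):=2\,\mathbb P(X>0,X'>0)=1-\frac{\arccos s}{\pi},$$
$$\psi_1(s):=2\,\mathbb E\,\sigma(X)\sigma(X')=s\psi_0(s)+\frac{\sqrt{1-s^2}}{\pi}.$$
Thus $\psi_0$ is $\frac12$-Hölder, and $\psi_1$ is Lipschitz because $\psi_1'=\psi_0$. For inputs $x,x'$ define
$$\Sigma_1=\Theta_1=\langle x,x'\rangle,\qquad \Sigma_{l+1}=\psi_1(\Sigma_l),\qquad \Theta_{l+1}=\Sigma_{l+1}+\psi_0(\Sigma_l)\Theta_l. \tag{2}$$
The tangent kernel is $\Theta=\Theta_L$, and $\Theta(x,x)=L$. By induction and the Schur product theorem, $\Sigma_L$ and $\Theta-\Sigma_L$ are positive semidefinite kernels.

## IV. LEARNING ON A FIXED DECISION SET

### A. THE NEUE ALGORITHM

Consider a run of $n$ slots on a set $\mathcal Y'\subseteq\mathcal Y$ that contains a feasible ensemble. Let $x_{t,Y}$ be the input for $(\omega_t,Y)$, and write $\mu(x_{t,Y})=\mu(\omega_t,Y)$.

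**Algorithm 1. NeuE [1], in the coordinates (1)**

Initialize the UPN, and set $v_1=0$ and $Z_1=I$. For $t=1,\dots,n$:

1. Give each feasible $Y\in\mathcal Y'$ the index $f(x_{t,Y};v_t)+\gamma\|g(x_{t,Y};v_t)\|_{Z_t^{-1}}$, and each infeasible one the index $0$.
2. Play a $Y_t$ of largest index and observe $u_t$.
3. Set $x_t=x_{t,Y_t}$, $g_t=g(x_t;v_t)$ and $Z_{t+1}=Z_t+g_tg_t^\top$.
4. Set $v_{t+1}=y_J$, where $y_0=0$ and
$$y_{j+1}=y_j-\kappa\sum_{s\le t}\big(f(x_s;y_j)-u_s\big)\,g(x_s;y_j).$$

Here $\kappa=2\eta h$, where $\eta$ is the learning rate of [1]. The starting point of training is left open in [1]. We start from the initialization, as [2] does.

### B. LINEARIZATION OF THE UPN

**Lemma 1 (Wide UPN).** *Let $\varepsilon=h^{-1/10}$. For any two inputs $x,x'$, with probability at least $1-Ce^{-h^c}$,*

*(a) $|\langle g(x;0),g(x';0)\rangle-\Theta(x,x')|\le\varepsilon$;*

*(b) $\|g(x;v)-g(x;0)\|\le\varepsilon$ for all $\|v\|\le1/\varepsilon$.*

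*Proof.* See Appendix A. □

### C. REGRET ANALYSIS OF NEUE

The run has $N=n|\mathcal Y'|$ inputs, counted with repetition. Let $\boldsymbol\Theta$ be their kernel matrix and $\boldsymbol\mu$ their vector of mean utilities.

**Definition 1 (Kernel Bound).** A pair $S\ge0$, $\Gamma\ge1$ is a *kernel bound* for the run if
$$\boldsymbol\mu\boldsymbol\mu^\top\preceq S^2\boldsymbol\Theta
\qquad\text{and}\qquad
\log\det(I+\boldsymbol\Theta')\le\Gamma \tag{3}$$
for every principal submatrix $\boldsymbol\Theta'$ obtained by choosing one input in each slot.

The quantities in [2] supply such a bound. That paper uses the matrix $\mathbf H$ of the kernel $(\Theta+\Sigma_L)/2$, assumed invertible, and the effective dimension $\tilde d=\log\det(I+\mathbf H)/\log(1+N)$. Since $\mathbf H\preceq\boldsymbol\Theta\preceq2\mathbf H$, we may take
$$S^2=\boldsymbol\mu^\top\mathbf H^{-1}\boldsymbol\mu,\qquad \Gamma=1+2\tilde d\log(1+N). \tag{4}$$

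**Lemma 2 (Regret of NeuE).** *There is a constant $C_0=C_0(L,d)$ with the following property. Let $(S,\Gamma)$ be a kernel bound, let $0<\delta<1$, and put $\beta=S+\nu\sqrt{\Gamma+1+2\log(2n/\delta)}$. Suppose that*
$$\gamma=5\beta,\qquad \kappa\le\frac1{2Ln},\qquad 1\le\kappa J\le2,\qquad h\ge C_0(N\beta)^{C_0}. \tag{5}$$
*Then, with probability at least $1-3\delta$, every decision is feasible, and the regret against the best feasible member of $\mathcal Y'$ in each slot totals at most $25\beta\sqrt{Ln\Gamma}$.*

*Proof.* See Appendix B. □

For fixed $L$ and $\nu$, this is the order $\sqrt n\,(S\sqrt\Gamma+\Gamma)$ of [2, Theorem 4.5], apart from the logarithmic confidence term.

## V. LEARNING WITH REPRESENTATIVE ENSEMBLES

Let $L_Y$ be a metric on the ensembles.

**Definition 2 (Lipschitz Utility).** The utility is *Lipschitz* if $|\mu(\omega,Y)-\mu(\omega,Y')|\le L_Y(Y,Y')$ for all $\omega,Y,Y'$.

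Fix $D'$ larger than the covering dimension of the ensemble space. Thus $D'>0$, and for some $c_Y$ and all $r\in(0,1]$ the space can be covered by at most $c_Yr^{-D'}$ sets of diameter at most $r$. Put
$$\alpha=\frac{D'+1}{D'+2}>\frac12 .$$

**Algorithm 2. NeuE-S [1]**

For each phase $i=0,1,2,\dots$:

1. Partition $\mathcal Y$ into at most $K_i=c_Yr_i^{-D'}$ cells of diameter at most $r_i=2^{-i/(D'+2)}$.
2. Form $\mathcal Y_i$ by taking at least one member of each cell, including a feasible member if the cell has one.
3. Run Algorithm 1 afresh on $\mathcal Y_i$ for $2^i$ slots.

**Assumption 1.** Each phase $i$ has a known kernel bound $(S_i,\Gamma_i)$, and for some constant $B$,
$$S_i\sqrt{\Gamma_i}+\Gamma_i\le B\,2^{i(\alpha-1/2)}. \tag{6}$$

The right side is a constant multiple of $\sqrt{K_i}$. When [1] quotes the NeuralUCB bound as $O(\sqrt T)$, it treats $S$ and $\tilde d$ as constants. By (4), the left side of (6) is then only $O(i+1)$. More generally, (6) holds whenever the NeuralUCB bound for phase $i$ is $O(2^{i\alpha})$.

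**Theorem 1 (Regret of NeuE-S).** *In the model of Section III, let the utility be Lipschitz and let Assumption 1 hold. Fix $0<\delta<1$, and tune phase $i$ by (5) with $\delta_i=\delta/4^{i+1}$ in place of $\delta$. Then, with probability at least $1-\delta$,*
$$R(T)\le C_1\sqrt{\log(e/\delta)}\;T^{\frac{D'+1}{D'+2}}\qquad\text{for all }T\ge1.$$
*The same bound holds for $\mathbb E R(T)$. The constant $C_1$ depends only on $B,\nu,L$ and $D'$.*

*Proof.* See Appendix C. □

The preference for feasible representatives in step 2 is not stated in [1], and it affects only the constant. Once $r_i$ is below the least distance in $\mathcal Y$, all cells are singletons. An arbitrary choice of representatives therefore adds at most a constant, depending on $\mathcal Y$, to the bound.

Assumption 1 also covers cases outside [2]. Suppose that only finitely many distinct inputs ever occur and that their kernel matrix is invertible. Then every utility function of the input admits $S_i=O(1)$ and $\Gamma_i=O(i+1)$, although repetition makes $\mathbf H$ singular.

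The assumption cannot simply be deleted. Take two feasible ensembles at distance $1$, and contexts that never repeat. Give the ensembles utilities $e_t$ and $1-e_t$ in slot $t$, where the $e_t$ are independent fair bits. The utility is Lipschitz, but every algorithm has $R(T)/T\to1/2$ almost surely. By Fubini's theorem, each algorithm has linear regret on some fixed sequence of bits.

## VI. CONCLUSION

We have proved the regret bound of NeuE-S for a wide, suitably tuned UPN of fixed depth, under an explicit and weaker form of the kernel condition inherited from NeuralUCB. Two inductions over the layers replace the imported theory of wide networks, and one linear recursion controls training. The required width is a polynomial of high degree, so the result does not explain the performance of the narrow networks used in practice.

## APPENDIX A. PROOF OF LEMMA 1

We may assume that $h$ is large. Call an event *likely* if it fails with probability at most $Ce^{-h^c}$. An intersection of $O(h)$ likely events is likely. Whenever we condition on some layers, we work on the likely events already established for those layers. We use two textbook facts [17, Theorems 4.4.5 and 2.8.1].

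- **Matrix norm.** A matrix of independent standard normal entries, with at most $h$ rows and columns, has norm at most $C\sqrt h$ with probability at least $1-2e^{-h}$. So it is likely that $\|W_l\|\le C\sqrt h$ for all $l$.
- **Bernstein's inequality.** A sum of at most $h$ independent variables, each of sub-exponential norm at most $C/h$, is within $h^{-1/4}$ of its mean with probability at least $1-2e^{-c\sqrt h}$.

*Part (a).* Primes refer to the input $x'$. Let $\Lambda_l$ be the diagonal matrix with entries $\mathbf 1\{z_{l,j}>0\}$, and let $G_l$ have entries $\langle\nabla z_{l,j},\nabla z'_{l,k}\rangle$, all at $v=0$. Then $G_1=\langle x,x'\rangle I$, and the chain rule gives
$$G_{l+1}=\langle a_l,a_l'\rangle I+W_{l+1}M_lW_{l+1}^\top,\qquad M_l=\Lambda_lG_l\Lambda_l'/h. \tag{7}$$
By induction, $M_l$ is block diagonal with two equal blocks. The norm bounds on $W_1,\dots,W_l$ give $\|a_l\|,\|a_l'\|\le C$ and $\|M_l\|\le C/h$.

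We claim that, for $1\le l\le L$, it is likely that
$$\langle a_{l-1},a'_{l-1}\rangle=\Sigma_l+O(h^{-1/4}),\qquad (G_l)_{jj}=\Theta_l+O(h^{-1/8})\ \text{ for every }j. \tag{8}$$
We prove this for the pairs $(x,x)$, $(x,x')$ and $(x',x')$ together. For $l=1$ it is exact.

Assume (8) for some $l<L$, and condition on $W_1,\dots,W_{l-1}$. The pairs $(z_{l,j},z'_{l,j})$ with $j\le h/2$ are independent centered Gaussian pairs, and the remaining pairs repeat them. By the first part of (8), their variances are $2+O(h^{-1/4})$ and their correlation is $\Sigma_l+O(h^{-1/4})$. By Bernstein's inequality and the regularity of $\psi_1$ and $\psi_0$, it is likely that
$$\langle a_l,a_l'\rangle=\Sigma_{l+1}+O(h^{-1/4}),\qquad \tfrac2h\operatorname{tr}(\Lambda_l\Lambda_l')=\psi_0(\Sigma_l)+O(h^{-1/8}).$$
The $z_{l,j}$ have bounded densities, so the same inequality makes it likely that
$$\#\{j:|z_{l,j}|\le h^{-1/4}\}\le Ch^{3/4}. \tag{9}$$
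Because (8) controls every diagonal entry of $G_l$, we get, with no appeal to independence,
$$2\operatorname{tr}M_l=\frac2h\sum_j(\Lambda_l\Lambda_l')_{jj}(G_l)_{jj}=\psi_0(\Sigma_l)\Theta_l+O(h^{-1/8}).$$

Now condition on $W_l$ as well, and write $M_l=\operatorname{diag}(M,M)$. For each row $r$ of $W_{l+1}$, including the output row when $l+1=L$, the form $rM_lr^\top$ has the law of $4\zeta^\top M\zeta$ with $\zeta$ standard Gaussian. Diagonalizing the symmetric part of $M$ turns this into a sum of independent squared normals with coefficients $O(1/h)$. It is therefore likely that each such form is within $h^{-1/4}$ of its mean $4\operatorname{tr}M=2\operatorname{tr}M_l$. Comparing (7) with (2) gives (8) for $l+1$. The case $l=L$ proves (a).

*Part (b).* The block of $g$ belonging to $W_l$ is $b_la_{l-1}^\top$, where
$$b_L=1,\qquad q_l=W_{l+1}^\top b_{l+1},\qquad b_l=\Lambda_lq_l/\sqrt h .$$
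The vector $q_l$ is obtained from $W_L^\top$ by applying the matrices $W_k^\top\Lambda_k/\sqrt h$ with $l<k<L$. These have norm at most $C$ and depend only on the hidden layers. Given those layers, each coordinate of $q_l$ is thus a centered Gaussian of variance at most $C$. So it is likely that
$$\|q_l\|_\infty\le h^{1/100}. \tag{10}$$

The rest is deterministic. Take any $\|v\|\le h^{1/8}$, and mark the quantities at $v$ with a tilde. We have $\|\tilde W_l-W_l\|\le h^{1/8}$. Hence $\|\tilde W_l\|\le C\sqrt h$ and $\|\tilde a_l\|,\|\tilde b_l\|\le C$. From
$$\tilde z_l-z_l=(\tilde W_l-W_l)\tilde a_{l-1}+W_l(\tilde a_{l-1}-a_{l-1})$$
and (1), induction gives
$$\|\tilde z_l-z_l\|\le Ch^{1/8},\qquad \|\tilde a_l-a_l\|\le Ch^{-3/8}.$$

A neuron changes state only if $|z_{l,j}|\le h^{-1/4}$ or $|\tilde z_{l,j}-z_{l,j}|>h^{-1/4}$. By (9) and the last display, at most $Ch^{3/4}$ neurons do so. By (10),
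$$\|(\tilde\Lambda_l-\Lambda_l)q_l\|\le Ch^{3/8+1/100}.$$
Also $\|\tilde q_l-q_l\|\le Ch^{1/8}+C\sqrt h\,\|\tilde b_{l+1}-b_{l+1}\|$. Adding these two bounds and dividing by $\sqrt h$ gives
$$\|\tilde b_l-b_l\|\le Ch^{-1/9}+C\|\tilde b_{l+1}-b_{l+1}\|.$$
Since $\tilde b_L=b_L$, every $b_l$ moves by at most $Ch^{-1/9}$. Hence so does $g$, and $Ch^{-1/9}\le\varepsilon$ for large $h$. □

## APPENDIX B. PROOF OF LEMMA 2

Put
$$\tau=\sqrt{N\varepsilon},\qquad \rho=10Ln\beta,\qquad \mathcal B=\{v:\|v\|\le\rho\}.$$
The constants below do not depend on $C_0$. Since $N\ge n$ and $\beta^2\ge\max\{1,\log(1/\delta)\}$, a large $C_0$ in (5) ensures three things:

- Lemma 1 holds for all pairs of inputs at once, with probability at least $1-\delta$.
- $\rho\le1/\varepsilon$.
- $n^{5/2}\tau$ is below any prescribed constant.

*Step 1: The utility is almost linear.* Work on the event of Lemma 1. Let $\Phi$ have rows $g(x;0)^\top$, one for each input. By part (a), $F:=\Phi\Phi^\top+\tau^2I\succeq\boldsymbol\Theta$. Set $p=F^{-1}\boldsymbol\mu$ and $v^*=\Phi^\top p$. By (3),
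$$(p^\top Fp)^2=(p^\top\boldsymbol\mu)^2\le S^2\,p^\top Fp,$$
so $\|v^*\|^2+\tau^2\|p\|^2=p^\top Fp\le S^2$. Therefore
$$\|v^*\|\le S,\qquad \|\boldsymbol\mu-\Phi v^*\|=\tau^2\|p\|\le S\tau.$$

Along the segment from $0$ to $v$, every $z_{l,j}$ is continuous and piecewise polynomial. The neuron states are thus constant between finitely many points, and $f(x;v)=\int_0^1\langle g(x;sv),v\rangle\,ds$. Since $\varepsilon\le\tau$ and $S\le\rho$, Lemma 1 now gives, for all inputs and all $v,v'\in\mathcal B$,
$$f(x;v)-\mu(x)=\langle g(x;v'),v-v^*\rangle+O(\rho\tau), \tag{11}$$
$$\|g(x;v)-g(x;v')\|\le2\tau,\qquad \langle g(x;v),g(x';v')\rangle=\Theta(x,x')+O(\tau). \tag{12}$$
In particular, $1\le\|g(x;v)\|^2\le2L$.

*Step 2: The noise.* Let $m_t=\sum_{s<t}\xi_sg_s$. Each $g_s$ is determined before $\xi_s$ is drawn. For every fixed vector $\zeta$, the process
$$\exp\big(\langle\zeta,m_t\rangle/\nu-\tfrac12\zeta^\top(Z_t-I)\zeta\big)$$
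is therefore a supermartingale starting at $1$. So is its average over $\zeta\sim\mathcal N(0,I)$, which equals $(\det Z_t)^{-1/2}\exp\big(\|m_t\|_{Z_t^{-1}}^2/(2\nu^2)\big)$. A nonnegative supermartingale starting at $1$ ever exceeds $1/\delta$ with probability at most $\delta$. Also $\mathbb P(|\xi_t|>\beta)\le\delta/n$. Hence, with probability at least $1-2\delta$, for all $t\le n$,
$$|\xi_t|\le\beta,\qquad \|m_t\|^2_{Z_t^{-1}}\le\nu^2\big(\log\det Z_t+2\log(1/\delta)\big). \tag{13}$$
We work on this event too. The remaining steps are deterministic.

*Step 3: Training.* We show by induction on $t$ that $v_t\in\mathcal B$. Suppose that this holds at all earlier times, and put $A=Z_t-I$. Then $\|A\|\le2Ln$, so $0\preceq I-\kappa A\preceq I$. For $y\in\mathcal B$ and $s<t$, (11) gives
$$f(x_s;y)-u_s=\langle g_s,y-v^*\rangle-\xi_s+O(\rho\tau).$$
This residual is $O(\rho)$, and $\|g(x_s;y)-g_s\|\le2\tau$. As long as $y_j\in\mathcal B$, the iteration that produces $v_t$ therefore reads
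$$y_{j+1}=(I-\kappa A)y_j+\kappa(Av^*+m_t+e_j),\qquad \|e_j\|\le Cn\rho\tau\le\beta. \tag{14}$$
We have $\|Av^*+m_t+e_j\|\le2Ln\beta+\sqrt{2L}\,n\beta+\beta\le\rho/2$. Thus $\|y_j\|\le j\kappa\rho/2\le\rho$ for all $j\le J$, which completes the induction.

Now put $P=(I-\kappa A)^J$ and $Q=\kappa\sum_{j=0}^{J-1}(I-\kappa A)^j$, so that $QA=I-P$. Solving (14) gives
$$v_t-v^*=-Pv^*+Qm_t+O(n\rho\tau). \tag{15}$$
The key inequalities are
$$0\preceq P\preceq Z_t^{-1},\qquad 0\preceq Q\preceq3Z_t^{-1}. \tag{16}$$
All these matrices are functions of $A$. The first inequality holds because $\kappa J\ge1$ gives $(1-\kappa a)^J\le e^{-a}\le1/(1+a)$ for every eigenvalue $a$ of $A$. The second holds because $\kappa J\le2$ gives $Z_tQ=Q+I-P\preceq3I$.

*Step 4: Confidence intervals.* Let $\boldsymbol\Theta'$ be the kernel matrix of $x_1,\dots,x_n$, and let $\mathbf G$ be the Gram matrix of $g_1,\dots,g_n$. By (12), $I+\mathbf G\preceq(1+Cn\tau)(I+\boldsymbol\Theta')$. Hence
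$$\log\det Z_t\le\log\det Z_{n+1}=\log\det(I+\mathbf G)\le\Gamma+Cn^2\tau\le\Gamma+1. \tag{17}$$
By (13), $\|m_t\|_{Z_t^{-1}}\le\beta-S$.

Fix an input $x$ and let $g=g(x;v_t)$. Insert (15) into (11), apply the Cauchy–Schwarz inequality to the forms $P$ and $Q$, and use (16). This gives
$$|f(x;v_t)-\mu(x)|\le\big(S+3\|m_t\|_{Z_t^{-1}}\big)\|g\|_{Z_t^{-1}}+Cn\rho\tau\le4\beta\|g\|_{Z_t^{-1}}. \tag{18}$$
For the last inequality, note that $\|g\|_{Z_t^{-1}}\ge(3Ln)^{-1/2}$, while $Cn\rho\tau\le\beta(3Ln)^{-1/2}$ because $n^{5/2}\tau$ is small.

*Step 5: Optimism.* By (18) and $\gamma=5\beta$, the index of each feasible ensemble strictly exceeds its mean utility, and so is positive. Hence $Y_t$ is feasible, and its index is at least the best feasible mean utility in $\mathcal Y'$. That index is also at most $\mu(x_t)+2\gamma s_t$, where $s_t=\|g_t\|_{Z_t^{-1}}$. The regret in slot $t$ is therefore at most $2\gamma s_t$.

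We have $\det Z_{t+1}=(1+s_t^2)\det Z_t$. Since $s_t^2\le2L$, we also have
$$s_t^2\le(1+s_t^2)\log(1+s_t^2)\le3L\log(1+s_t^2).$$
By (17), $\sum_ts_t^2\le3L(\Gamma+1)\le6L\Gamma$. Thus
$$\sum_{t\le n}2\gamma s_t\le10\beta\sqrt{6Ln\Gamma}\le25\beta\sqrt{Ln\Gamma}.\qquad\square$$

**Remark (Penalized Loss).** The ridge penalty of [2], with parameter $1$, adds $-\kappa y_j$ to each training step. Lemma 2 and Theorem 1 then hold for any $\kappa\le1/(3Ln)$ and any $J\ge1/\kappa$. Indeed, replace $I-\kappa A$ by $I-\kappa Z_t$ in (14) and in the definitions of $P$ and $Q$. This matrix lies between $0$ and $(1-\kappa)I$, so $\|y_j\|\le\rho/2$ and the accumulated error is still $O(n\rho\tau)$. Now $Z_tQ=I-P$, and both $P$ and $Q$ lie between $0$ and $Z_t^{-1}$. The first term of (15) becomes $-(P+Q)v^*$. The coefficient in (18) becomes $2S+\|m_t\|_{Z_t^{-1}}\le2\beta$, and the rest is unchanged.

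## APPENDIX C. PROOF OF THEOREM 1

In phase $i$, the cell of $Y_t^*$ has a feasible representative, whose mean utility is within $r_i$ of the optimum. Also $2^ir_i=2^{i\alpha}$. By Lemma 2, with probability at least $1-3\delta_i$, the regret of the phase is at most
$$2^{i\alpha}+25\beta_i\sqrt{L\,2^i\,\Gamma_i}. \tag{19}$$
On this event all decisions are feasible, so the regret in each slot is nonnegative. Hence (19) also bounds every initial part of the phase.

Let $k_i=2^{i(\alpha-1/2)}$. Since $\alpha>1/2$, we have $i+1=O(k_i)$. By (6),
$$\beta_i\sqrt{\Gamma_i}\le S_i\sqrt{\Gamma_i}+\sqrt2\,\nu\Gamma_i+\nu\sqrt{2\Gamma_i\log(8^{i+1}/\delta)}=O\big(k_i\sqrt{\log(e/\delta)}\big),$$
with a constant depending only on $B,\nu$ and $D'$. So (19) is $O\big(2^{i\alpha}\sqrt{\log(e/\delta)}\big)$.

Phase $i$ begins in slot $2^i$, and $\sum_{2^i\le T}2^{i\alpha}\le4T^\alpha$. Since $\sum_i3\delta_i=\delta$, the high-probability bound follows for all $T$ at once. Finally, a phase in which Lemma 2 fails costs at most $\nu2^i$. Such phases add at most $\sum_i3\delta_i\nu2^i\le2\nu$ to the expected regret. □
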